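# Uncomputable optimal values in nonconvex control of a scalar wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems for one linear second order hyperbolic equation, with a finite set of control values and a convex quadratic cost that depends on the first derivatives of the state. In each space dimension $d\ge 8$ we construct such an equation on a box, with time-independent, discontinuous, piecewise polynomial coefficients, which has the following property. When the control set ranges over the finite subsets of $\mathbb Q^4$, and one weight in the cost over the positive integers, the optimal values are exactly the upper semicomputable real numbers. Hence no algorithm approximates these values. For one particular control set, no computable discretization converges in value at a computable rate, and every computable sequence of lower bounds leaves a gap.

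**Keywords:** Optimal control, hyperbolic equations, nonconvexity, discretization, relaxation, computability.

## 1. Introduction

A nonconvex optimal control problem is usually treated by relaxing it, discretizing it, and passing to the limit in the discrete problems. Chryssoverghi, Bacopoulos, Coletsos and Kokkinis (1998) carried out this programme for scalar semilinear hyperbolic equations, using the relaxation theory of Warga (1972). They allow any space dimension, and coefficients that are merely bounded in the space variables. Their functionals involve the state but not its derivatives. Later work has aimed at certified accuracy: see Sager et al. (2012), Hante (2017) and Kirches et al. (2021) for error estimates, and Henrion et al. (2023) and Lebarbé et al. (2026) for convex lower bounds and their possible gaps.

Many natural functionals for a wave equation involve the velocity or the gradient. These do not depend compactly on the control, because oscillations travel along characteristics; see Métivier and Schochet (1998) for the resulting complications in one space dimension. One may ask whether a finer relaxation or discretization gives certified accuracy for such functionals.

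We show that in general none does. For every $d\ge8$ we construct one linear scalar equation, of the class considered by Chryssoverghi et al. (1998), with specially designed discontinuous coefficients. The cost is convex and quadratic in the control and in the first derivatives of the state. The only variable data are a finite control set $U\subset\mathbb Q^4$ and an integer weight. We prove that a real number is the optimal value of one of these problems if and only if it is the infimum of a computable sequence of rationals (Theorem 4.1). Discretization produces such a sequence, and nothing more is true of the optimal values. The consequences for error estimates and lower bounds are given in Theorem 5.1. Both the nonconvexity of $U$ and the derivatives in the cost are needed (Theorem 5.2).

The uncomputable waves of Pour-El and Richards (1981) come from a loss of continuity in the uniform norm, and disappear in Sobolev norms, see Weihrauch and Zhong (2002). Hilbert's tenth problem was applied to optimization by Jeroslow (1973) and to quantum control by Bondar and Pechen (2020), with unbounded integer variables or unbounded sequences of operations. Here the horizon and the controls are bounded, there are no state constraints, and the cost of every step control can be computed. The form of our theorem is modelled on the characterization of entropies of subshifts by Hochman and Meyerovitch (2010).

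The proof has two parts. We first encode integers as frequencies in a colouring of $\mathbb R^6$, which is tested by finitely many rigid motions. This part borrows the linearity test of Blum et al. (1993), its Fourier analysis by Bellare et al. (1996), and the use of expanders to enforce equalities from Papadimitriou and Yannakakis (1991). We then let one scalar wave carry the colouring. The difficulty is that diffraction can rearrange a fine pattern between two readings. We avoid this by using the multiple reflections of a layered medium, familiar in seismology from O'Doherty and Anstey (1971), to superpose moved copies of the wave which have all been diffracted in the same way.

## 2. The continuous optimal control problems

A *box* is a product of bounded intervals with rational endpoints. Let $\Omega\subset\mathbb R^d$ and $Q:=\Omega\times(0,T)$ be boxes, and let $Q_c,Q_0,Q_1,Q_2$ be disjoint boxes in $Q$. The control $w=(w_0,w_1,w_2,w_3)$ is a measurable function on $Q$. The scalar state $y$ is the finite energy solution of

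$$y_{tt}-\operatorname{div}(a(x)\nabla y)=f:=1_{Q_c}w_0\quad\text{in }Q,\tag{1}$$

$$y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_t(\cdot,0)=0.\tag{2}$$

A real number is *computable* if some program approximates it to any prescribed accuracy. A sequence is computable if one program does this for all its terms. A real number $\beta$ is *upper semicomputable* if some program lists rationals with infimum $\beta$; we call this a *program for* $\beta$.

The matrix $a$ is symmetric and uniformly positive definite. On each box of a finite partition of $\Omega$, its entries are polynomials with computable coefficients. Let $q$ be a nonnegative quadratic form with rational coefficients, and set

$$E(w):=\int_{Q_0}q(y_t,\nabla y)+\int_{Q_1}(y_t-w_1)^2+\int_{Q_2}(y_t-w_2)^2.$$

All these data will be fixed in Section 4. Given a nonempty finite set $U\subset\mathbb Q^4$ and an integer $M\ge1$, the problem is to minimize

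$$J(w):=M\,E(w)+\int_{Q_2}w_3\tag{3}$$

subject to $w(x,t)\in U$ a.e. We denote the infimum by $V(U,M)$. The functional $J$ is convex and continuous on $L^2(Q)^4$.

A *step control* has a constant rational value on each box of a finite partition of $Q$. We write $|B|$ for the Lebesgue measure of a set $B$.

**LEMMA 2.1** *Given $M$ and a step control $w$, one can compute $J(w)$ to any accuracy.*

**Proof.** Let $A$ be the positive selfadjoint operator $-\operatorname{div}(a\nabla\cdot)$ with Dirichlet conditions. We represent elements of $L^2(\Omega)$ and $H^1_0(\Omega)$ by sine series. For a small rational $\varepsilon>0$, the function $A^{-1}g$ is the fixed point of the contraction
$$y\mapsto y-\varepsilon(-\Delta)^{-1}(Ay-g)$$
of $H_0^1$. Hence $A^{-1}g$ can be computed in $H_0^1$. By polynomial approximation, $G(A^{-1})g$ can be computed in $L^2$ for every explicitly given continuous $G$.

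By Duhamel's formula and the energy inequality, it suffices to compute $\cos(t\sqrt A)g$ in $L^2$ and $A^{-1/2}\sin(t\sqrt A)g$ in $H_0^1$, uniformly in $t$, for a finite sine sum $g$. Replacing $g$ by $(1-\delta A)_+g$ causes a squared $L^2$ error of at most $\delta\langle Ag,g\rangle$. The two expressions then become $G_1(t,A^{-1})g$ and $A^{-1}G_2(t,A^{-1})g$, with explicit continuous $G_1,G_2$. ■

**THEOREM 2.1** *Every value $V(U,M)$ is upper semicomputable.*

**Proof.** The step controls with values in $U$ can be enumerated, and they are dense in $L^2$ among the admissible controls. Apply Lemma 2.1 and the continuity of $J$. ■

## 3. The auxiliary colouring problems

A *motion* is an orientation-preserving Euclidean isometry. A *colouring* is a measurable map $\alpha$ from a Euclidean space to a finite set $\mathcal A$. Given a box $X$, motions $\gamma_1,\dots,\gamma_L$ and a price $c:\mathcal A^L\to\mathbb Q_{\ge0}$, we minimize over all colourings the mean price

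$$\Lambda(\alpha):=\frac1{|X|}\int_X c\big(\alpha(\gamma_1p),\dots,\alpha(\gamma_Lp)\big)\,dp.\tag{4}$$

In this section $C$ denotes various absolute constants.

We use the following theorem of Lubotzky, Phillips and Sarnak (1986, 1987). If $R_1,R_2,R_3$ are the rotations through $\arccos(-3/5)$ about the coordinate axes of $\mathbb R^3$, then $\sum_j(R_j+R_j^{-1})$ has norm at most $2\sqrt5$ on the functions of mean zero in $L^2(S^2)$. For such functions $g$, therefore,

$$(6-2\sqrt5)\|g\|^2\le\sum_{j=1}^3\|g\circ R_j-g\|^2.\tag{5}$$

Let $\sigma_1,\dots,\sigma_6$ be these three rotations, centred first at $o_1=(30,0,0)$ and then at $o_2=(0,30,0)$.

**LEMMA 3.1** *Let $\alpha$ be a colouring of $\mathbb R^3$ such that $\alpha\circ\sigma_j=\alpha$ for all $j$ on $[-66,66]^3$, outside a set of measure $\varepsilon$. Then $\alpha$ is constant on $[-3,3]^3$ outside a set of measure at most $C\varepsilon$.*

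**Proof.** Identify the colours with orthonormal vectors. Let $r_i$ be the distance to $o_i$, and let $g_i(r_i)$ be the spherical mean of $\alpha$ about $o_i$. The region $B=\{24<r_1,r_2<36\}$ contains $[-3,3]^3$. Applying (5) on each sphere gives
$$\|\alpha-g_i\|^2_{L^2(B)}\le C\varepsilon,\qquad i=1,2.$$

Since $12<|o_1-o_2|<48$, the region $B$ is parametrized by $(r_1,r_2)\in(24,36)^2$ and the angle $\varphi$ about the line $o_1o_2$. The volume element is $r_1r_2\,dr_1dr_2d\varphi/|o_1-o_2|$. Thus $r_1,r_2$ are independent for the normalized measure on $B$, and the distance of $g_1$ from its mean is at most $\|g_1-g_2\|_{L^2(B)}$.

It follows that $\|\alpha-g\|_{L^2(B)}^2\le C\varepsilon$ for a constant vector $g$. At most one colour is within $1/2$ of $g$, and Chebyshev's inequality concludes the proof. ■

For a function $k$ of one variable, put
$$\partial k(u,u'):=k(u+u')-k(u)-k(u').$$
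Set $m:=10^4$, $e(\theta):=e^{2\pi i\theta}$, $\mathbb T_m:=m^{-1}\mathbb Z/\mathbb Z$ and $[\theta]:=\lfloor m\theta\rfloor/m\in\mathbb T_m$. We write $\theta\approx0$ if $\theta$ is within $4/m$ of an integer.

A measurable $F:[0,2]\to\mathbb T_m$ *represents* the integer $n$ if
$$\|e(F(\xi))-e(n\xi)\|_{L^2(0,1)}\le1/100.$$
This integer is unique. The function $[\xi]$ represents $1$.

**LEMMA 3.2**

*(a) Suppose that $\partial F\approx0$ on $[0,1]^2$ and $F(\xi+1)=F(\xi)$ on $[0,1]$, each outside a set of measure at most $10^{-5}$. Then $F$ represents an integer.*

*(b) Let at most four functions $F_j$ represent integers $n_j$. If $\sum\pm F_j\approx0$ on a subset of $[0,1]$ of measure at least $1/4$, then $\sum\pm n_j=0$, with the same signs.*

**Proof.** (a) Extend $g=e(F)$ periodically from $[0,1)$. Then
$$\sum_n|\hat g(n)|^2\operatorname{Re}\hat g(n)=\operatorname{Re}\int_0^1\!\!\int_0^1 g(\xi)g(\xi')\overline{g(\xi+\xi')}\,d\xi\, d\xi'\ge\cos\frac{8\pi}m-4\cdot10^{-5}.$$
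Since $\sum|\hat g(n)|^2=1$, some $\operatorname{Re}\hat g(n)$ is at least the right-hand side. For this $n$,
$$\|g-e(n\,\cdot)\|^2\le(8\pi/m)^2+8\cdot10^{-5}<10^{-4}.$$

(b) Put $F=\sum\pm F_j$ and $n=\sum\pm n_j$, so that $\|e(F)-e(n\,\cdot)\|\le4/100$. If $n\ne0$, then $n\xi$ is within $1/16$ of an integer on a set of measure $1/8$. Hence $|e(F)-e(n\xi)|\ge1/3$ on a set of measure at least $1/8$. This is impossible, since $1/(3\sqrt8)>4/100$. ■

The next lemma is a version, with exceptional sets, of the stability of additive functions (Hyers, 1941).

**LEMMA 3.3** *Let $k:[0,2]\to\mathbb R$ be measurable, $\mu\in\mathbb R$ and $\delta\ge0$. Suppose that $|\partial k|\le\delta$ on $[0,1]^2$ and $k(u+1)-k(u)=\mu$ on $[0,1]$, each outside a set of measure at most $\varepsilon$. Then*
$$|k(u)-\mu u|\le129\,\delta$$
*on $[0,1]$, outside a set of measure at most $128\varepsilon$.*

**Proof.** The case $\delta=0$ follows by letting $\delta\downarrow0$. By scaling we may thus assume $\delta=1$, and we may also assume $\varepsilon\le1/128$.

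Extend $P(u)=k(u)-\mu u$ periodically from $[0,1)$. Since $u+u'$ is uniformly distributed modulo $1$, we have $|\partial P|\le1$ on $[0,1]^2$ outside a set of measure at most $2\varepsilon$. Consequently the continuous function $\varphi(\theta)=\int_0^1e^{i\theta P(u)}du$ satisfies
$$|\varphi(\theta)^2-\varphi(\theta)|\le\theta+4\varepsilon\le1/16,\qquad0\le\theta\le1/32.$$
This excludes $|\varphi|=1/2$. As $\varphi(0)=1$, we obtain $|\varphi|>1/2$, and then $|1-\varphi|\le1/8$, on this interval. Averaging over $\theta$ gives
$$\int_0^1\Big(1-\frac{\sin(P/32)}{P/32}\Big)du\le\frac18.$$
Hence $|P|>64$ on a set of measure at most $1/4$.

If $|P(u)|>129$, it follows that $|\partial P(u,u')|>1$ for at least half of the $u'\in[0,1]$. The set of these $u$ therefore has measure at most $4\varepsilon$. ■

**THEOREM 3.1** *There are a box $X\subset\mathbb R^6$ and motions $\gamma_1,\dots,\gamma_L$ with the following property. From any program for an upper semicomputable $\beta\in[0,1]$, one can compute $\mathcal A$ and $c$ such that $\inf_\alpha\Lambda(\alpha)=\beta$.*

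**Proof.** *Step 1. Conditions on integer-valued functions.* Put $\omega:=1-\beta$. The program for $\beta$ gives an enumeration of
$$Z:=\{(k,N)\in\mathbb Z^2\mid N\ge1,\ k+129<\omega N\}.$$
By the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich, 1993), one can compute from such an enumeration an integer polynomial $\Pi$ such that $(k,N)\in Z$ if and only if $\Pi(k,N,\cdot)$ has an integer zero.

Write the evaluation of $\Pi$ as a list of variables $n_1,\dots,n_r$. The list begins with the arguments of $\Pi$, the first two being $k$ and $N$, and it ends with $n_r=\Pi$. Each variable after the arguments is defined by a rule
$$n_l=1,\qquad n_l=n_i\pm n_j\qquad\text{or}\qquad n_l=n_in_j,\qquad i,j<l.$$

Now regard the $n_i$ as integer-valued functions of $(u,v)\in\mathbb R^2$. For each product rule, introduce two more such functions $G,H$. Introduce also a flag $b$ with values $0,1$. Consider the following conditions, where $v$ is held fixed in (A) and (C), and $u$ in (D).

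* (A) $n_i(u)=n_i(u')$ for all $i$.
* (B) The rules $n_l=1$ and $n_l=n_i\pm n_j$ hold.
* (C) For each rule $n_l=n_in_j$,
$$G(u+1)-G(u)=n_i(u),\qquad H(u+1)-H(u)=n_l(u),$$
$$(\partial G,\partial H)(u,u')=(0,0)\ \text{ or }\ (1,n_j(u)).$$
* (D) $n_2(v)=n_2(v')$, $\ n_1(v+1)-n_1(v)=n_2(v)$, and $\partial n_1(v,v')=0$ or $1$.
* (E) $b=0$ or $n_r=0$.

Each requirement has at most two alternatives. Each equation between integers is linear and has at most four terms, with coefficients $\pm1$, the constant $1$ being counted as a term.

*Step 2. The tests.* Write $p=(\xi,u,v,p_4,p_5,p_6)$. We use sixteen *basic motions*:

* the identity;
* the six rotations $\sigma_j$, acting on $(p_4,p_5,p_6)$;
* for each of $\xi,u,v$, the unit translation in that variable, and the two rotations through $\pm\pi/3$ in the plane of that variable and $p_4$.

The last two rotations replace $u$, say, by $u_\pm=(u\pm\sqrt3p_4)/2$, and $u_++u_-=u$. A condition involving two values of one variable and their sum will always be read at the two rotated points and at $p$. A condition involving a unit increment is read at $p$ and at its translate.

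A colour consists of a flag $b$ and of one component $F_n\in\mathbb T_m$ for each integer unknown $n$ of Step 1, including the $G$ and $H$. This defines $\mathcal A$. At a point $p$ we test the following.

1. $\alpha(\sigma_jp)=\alpha(p)$ for $j=1,\dots,6$.
2. In the variable $\xi$, we have $b(\xi)=b(\xi')$, and every component satisfies $\partial F_n\approx0$ and $F_n(\xi+1)=F_n(\xi)$.
3. Conditions (A)–(E) hold when each integer unknown $n$ is replaced by $F_n$, the integer constant $1$ by $[\xi]$, and equality of integers by the requirement that the difference be $\approx0$.

Let $D(\alpha)$ be the measure of the set of $p\in[-66,66]^6$ at which some test fails. Let $B(\alpha)$ be the measure of the set of $p\in[0,1]^6$ at which $b=1$.

*Step 3. Colourings that pass all tests.* Fix $N\ge1$, and take $n_1=\lfloor Nv\rfloor$ and $n_2=N$. If $(n_1,N)\in Z$, put $b=1$ and choose the other arguments, as functions of $n_1$, so that $\Pi=0$. Otherwise put $b=0$ and take these arguments to be zero.

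Define the remaining $n_l$ by their rules, and put $G=\lfloor n_iu\rfloor$ and $H=n_jG$ for each product rule. Conditions (A)–(E) hold everywhere. Taking $F_n=[n\xi]$, we obtain a colouring with

$$D(\alpha)=0,\qquad B(\alpha)\ge\omega-129/N.\tag{6}$$

*Step 4. Arbitrary colourings.* We claim that, for an absolute integer $C_0$,

$$B(\alpha)\le\omega+C_0D(\alpha).\tag{7}$$

In this step, "nearly all" means all outside a set of measure at most $CD(\alpha)$. We repeatedly use Markov's inequality in this form: if a property holds for nearly all pairs, then for nearly all first entries it fails on a set of second entries whose measure is below a prescribed absolute constant. Since $D$ counts the failures of all tests together, no constant depends on the number of unknowns.

By test 1, Lemma 3.1 and Fubini's theorem, $\alpha(p)=\bar\alpha(\xi,u,v)$ for nearly all $p\in[-3,3]^6$, where $\bar\alpha$ is the most frequent colour over $(p_4,p_5,p_6)\in[-3,3]^3$. The motions of tests 2 and 3 map $[-2,2]^6$ into $[-3,3]^6$. The linear map $(u,p_4)\mapsto(u_+,u_-)$ is invertible, and the preimage of $[0,1]^2$ lies in $[-2,2]^2$. Therefore $\bar\alpha$ satisfies each condition of tests 2 and 3 for nearly all values of its arguments. Here the variables being added, compared or incremented range over $[0,1]$, and the others over $[0,2]$.

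By Lemma 3.2(a), for nearly all $(u,v)\in[0,2]^2$, every component of $\bar\alpha(\cdot,u,v)$ represents an integer $n(u,v)$. Put $n=0$ at the other points. Let $b(u,v)$ be the most frequent flag over $\xi\in[0,1]$. By test 2 it equals the flag of $\bar\alpha(\xi,u,v)$ for nearly all $(\xi,u,v)\in[0,1]^3$.

For nearly all arguments of a requirement in (A)–(D), all the components involved represent integers, and the corresponding test fails for at most a quarter of the $\xi\in[0,1]$. One alternative then holds for at least a quarter of the $\xi$, and Lemma 3.2(b) gives that alternative for the integers. The same argument gives (E), since $b(u,v)=1$ means that at least half of the $\xi$ are flagged. Thus (A)–(E) hold for nearly all arguments.

Let $\nu(v)\in\mathbb Z^r$ be the most frequent value of $(n_1,\dots,n_r)(u,v)$ over $u\in[0,1]$. By (A), $n_i(u,v)=\nu_i(v)$ for all $i$, at nearly all points of $[0,1]\times[0,2]$. For nearly all $v$, conditions (B) and (C) therefore hold with $\nu_i(v)$ in place of $n_i$, outside sets of measure at most $1/200$.

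For such $v$, the vector $\nu(v)$ satisfies the linear rules. For a product rule, apply Lemma 3.3 with
$$k=H-\nu_jG,\qquad\mu=\nu_l-\nu_i\nu_j,\qquad\delta=0.$$
It shows that $\mu u=k(u)$ is an integer for a set of $u$ of positive measure, so $\mu=0$. Hence, for nearly all $v$, the vector $\nu(v)$ is a correct evaluation of $\Pi$.

By (D), there is an integer $N$ with $\nu_2(v)=N$ for nearly all $v\in[0,1]$. By (D) and Lemma 3.3 with $\delta=1$, we also have $|\nu_1(v)-Nv|\le129$ for nearly all such $v$.

At nearly all flagged points of $[0,1]^6$, condition (E) now gives $\nu_r(v)=0$. Then $(\nu_1(v),N)\in Z$, so that $N\ge1$ and
$$Nv\le\nu_1(v)+129<\omega N.$$
Thus $v<\omega$ at these points, which proves (7).

*Step 5. Conclusion.* By (6) and (7), the infimum of $1-B(\alpha)+C_0D(\alpha)$ is $\beta$.

Let $X=(0,1/m)^6$. Up to null sets, $[-66,66]^6$ and $[0,1]^6$ are unions of translates $X+o$ with $o\in m^{-1}\mathbb Z^6$, and $[\xi]$ is constant on each translate. Let $\gamma_1,\dots,\gamma_L$ be the maps $p\mapsto\sigma(p+o)$, where $\sigma$ is a basic motion and $X+o\subset[-66,66]^6$. They do not depend on $\beta$. Summing over the translates writes $1-B+C_0D$ in the form (4), with an explicit nonnegative rational price $c$. ■

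By Fubini's theorem, Theorem 3.1 also holds in $\mathbb R^n$ for $n\ge6$: multiply $X$ by a unit cube and extend the motions by the identity. Each $\gamma_k$ is a translation, or a plane rotation composed with a translation. It is therefore the time-one map of a group of motions $\Phi^k_\theta$ generated by an affine vector field $Y_k$ with computable coefficients.

## 4. The optimal values

Fix $d\ge8$, and take $X,\gamma_k,Y_k$ as above in $\mathbb R^{d-2}$. We use space coordinates $(z,s,p)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$.

The medium has interfaces at $z=1,\dots,L+1$. Its density $\rho(z)$ equals $1$ for $z<1$, is constant away from the interfaces, and satisfies

$$\rho(k+)(1+r_k)=\rho(k-)(1-r_k),\qquad r_k:=(-2)^{-k}.\tag{8}$$

Put $\tau:=\prod_{k=1}^{L+1}(1+r_k)$. For $1\le k\le L$ let
$$S_k:=\{|z-k-\tfrac12|<\tfrac18,\ \ k+1<s<k+2\}.$$
Define $D_z:=\partial_z+4Y_k(p)\cdot\nabla_p$ on $S_k$, and $D_z:=\partial_z$ elsewhere. The state equation is

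$$\int\rho\,\big\{-y_t\eta_t+2(D_zy\,D_z\eta+y_s\eta_s+\nabla_py\cdot\nabla_p\eta)\big\}=\int\rho f\eta\tag{9}$$

for all compactly supported Lipschitz $\eta$, the integrals being taken with respect to $dz\,ds\,dp\,dt$.

In the coordinates $x=(\int_0^z\rho,\ s,\ p)$ we have $dx=\rho\,dz\,ds\,dp$ and $\partial_z=\rho\,\partial_{x_1}$. Thus, on any box, (9) is an equation of the form (1) satisfying the assumptions of Section 2. Boxes correspond to boxes. Measures and norms on $Q$ refer to $dx\,dt$.

Choose an integer $R$ such that $P:=(-R,R)^{d-2}$ contains every $\gamma_kX$. Put $T:=L+4$, $t_*:=L+7/2$ and $h:=1/100$. Let $\Omega$ be given by $|z|,|s|<T+1$ and $|p|_\infty<R'$, where the integer $R'$ exceeds $|\Phi_\theta^kp|_\infty$ for all $k$, $|\theta|\le1$ and $|p|_\infty\le R+2$. Define the following boxes in $Q$:

$$\begin{aligned}
Q_c&:\quad 0<t<h,\quad |z|,|s|<4h,\quad p\in P,\\
Q_0&:\quad h<t<2h,\quad |z|,|s|<1/2,\\
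Q_1&:\quad |t-t_*|,\ |z-t_*|,\ |s-t_*|<h,\quad p\in P,\\
Q_2&:\quad |t-t_*|,\ |z+2-t_*|,\ |s-t_*|<h,\quad p\in X.
\end{aligned}$$

Finally, abbreviating $q(y_t,\nabla y)$ to $q(y)$, take
$$q(y):=(y_t+2y_z)^2+(y_t+2y_s)^2+4|\nabla_py|^2.$$

All the data of Section 2, except $U$ and $M$, are now fixed. From here on, constants $C$ may depend on these fixed data.

The form $q$ vanishes on plane waves moving with velocity $(1,1,0)$. The box $Q_1$ will observe the direct arrival of such a wave, and $Q_2$ the parts which have gone once backwards through a layer. Define $\mathcal S:L^2(Q_1)\to L^2(Q_2)$ by
$$(\mathcal Sg)(z,s,p,t):=\frac12\sum_{k=1}^L4^{-k}g(z+2,s,\gamma_kp,t).$$
Its norm is at most $1$. Let $\Box:=\partial_t^2-2(\partial_z^2+\partial_s^2+\Delta_p)$, and let $\mathcal U$ be the tube
$$|z-t|<1/8,\qquad|s-t|<1/8,\qquad|p|_\infty<R+2.$$

**LEMMA 4.1** *There is a linear map $\mathcal T$, bounded in $L^2$, from functions supported in $\mathcal U$ to functions on $Q$, such that*

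$$\mathcal T\psi=\psi\ \text{ for }t<7/8,\qquad\mathcal T\psi=\tau\psi\ \text{ on }Q_1,\qquad\mathcal T\psi=\tau\mathcal S\psi\ \text{ on }Q_2.\tag{10}$$

*If $\psi$ has finite energy and $\Box\psi\in L^2$, then $\mathcal T\psi$ is a finite energy solution of (9) with right-hand side $\mathcal T\Box\psi$, and it vanishes near $\partial\Omega$.*

**Proof.** A *pulse* is a constant multiple of $\psi(\pm z+2j,s,\gamma p,t)$, where $j\in\mathbb Z$ and $\gamma$ is a motion. At time $t$, its support is within $1/8$ of $s=t$ and of its *centre* $z=\pm(t-2j)$. At an integer time $l$, the centre is an integer with the parity of $l$.

Starting with the single pulse $\psi$, we define $\mathcal T\psi$ by applying two rules on overlapping time intervals.

*Rule 1, for $|t-l|<1/4$.* No pulse meets any $S_k$ during this interval. Suppose that the centre of a pulse $g$ reaches an interface $z=k$ from the left at time $l$. Let $g^*$ be the reflection of $g$ in this interface. We replace $g$ by
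$$g+r_kg^*\quad(z<k),\qquad(1+r_k)g\quad(z>k).$$
The two traces agree. This function equals $g$ for $t<l-1/8$, and it is the sum of the pulses $(1+r_k)g$ and $r_kg^*$ for $t>l+1/8$.

Insert this function in the left-hand side of (9), and reflect the integral containing $g^*$. The result is the weak form of $\Box g$ tested against
$$\tilde\eta=\begin{cases}\rho(k-)\eta,&z<k,\\ \rho(k-)r_k\eta^*+\rho(k+)(1+r_k)\eta,&z>k.\end{cases}$$
By (8), $\tilde\eta$ is continuous, hence Lipschitz, so the result equals $\int\tilde\eta\,\Box g$. Undoing the reflection shows that the right-hand side in (9) is obtained from $\Box g$ by the same rule.

For a pulse arriving from the right, exchange the sides and replace $r_k$ by $-r_k$. Pulses which meet no interface are unchanged.

*Rule 2, for $l+1/8<t<l+7/8$.* No pulse meets an interface during this interval. Where a pulse meets a strip $|z-k-1/2|<1/8$, we have $|s-l-1/2|<3/8$. So it can meet $S_k$ only if $l=k+1$, and then its whole intersection with the strip lies in $S_k$.

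By parity, such a pulse leaves $z=k+1$ towards the left at time $k+1$. It is therefore the reflection of the leading pulse. Replace this pulse $g$ by
$$g(z,s,\Phi^k_{\theta(z)}p,t),$$
where $\theta=1$ to the left of the strip, $\theta=0$ to its right, and $\theta'=-4$ inside. The new function equals $g$ for $t<l+1/4$, and it equals $g(z,s,\gamma_kp,t)$ for $t>l+3/4$.

The change of variables $p\mapsto\Phi^k_{\theta(z)}p$ preserves volume and scalar products of $p$-gradients. It turns $D_z$ into $\partial_z$ on the support of the pulse, since the flow $\Phi^k$ preserves $Y_k$. So the right-hand side in (9) is again obtained from $\Box g$ by the same rule. All other pulses are unchanged.

The rules agree on the overlaps and produce finitely many pulses. Each pulse has passed through at most one $S_k$, so all stay away from $\partial\Omega$. It remains to verify the last two identities in (10).

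Near time $t_*$, the pulse with centre $t$ has been transmitted at every interface, and so it equals $\tau\psi$. A pulse with centre $t-2$ has made exactly one step to the left, from $k+1$ to $k$, for some $1\le k\le L$. It has crossed $S_k$, and it has been transmitted once from the left at every interface. Hence it equals
$$-r_kr_{k+1}\,\tau\,\psi(z+2,s,\gamma_kp,t).$$
Since $-r_kr_{k+1}=4^{-k}/2$, we obtain (10). ■

For $f\in L^2$ supported in $Q_c$, let $\phi$ be the *free wave*, that is, the solution of $\Box\phi=f$ in $\mathbb R^d\times(0,T)$ with zero initial data.

**LEMMA 4.2** *We have $y=\phi$ for $t\le2h$. There is an integer $C_1$, independent of $f$, such that*

$$\|y_t-\tau\phi_t\|^2_{L^2(Q_1)}+\|y_t-\tau\mathcal S\phi_t\|^2_{L^2(Q_2)}\le C_1\int_{Q_0}q(y).\tag{11}$$

**Proof.** For $t\le2h$, finite speed of propagation confines $\phi$ to $|z|,|s|<7h$ and $|p|_\infty<R+1$. The medium is homogeneous there, so $y=\phi$ by uniqueness.

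Expanding the squares gives
$$q(\phi)=2(\phi_t^2+2|\nabla\phi|^2)+4\phi_t(\phi_z+\phi_s).$$
Conservation of energy and momentum therefore yields

$$\int_{\mathbb R^d}q(\phi)(t)=h^{-1}\int_{Q_0}q(y),\qquad t\ge h.\tag{12}$$

Let $\chi$ be a smooth function of $(z-t,s-t,p)$, supported in $\mathcal U$ and equal to $1$ where $|z-t|,|s-t|\le10h$ and $|p|_\infty\le R+1$. Since $\chi_t=-\chi_z-\chi_s$, we have $\Box(\chi\phi)=f+g$, where
$$g=\phi\,\Box\chi-2\chi_z(\phi_t+2\phi_z)-2\chi_s(\phi_t+2\phi_s)-4\nabla_p\chi\cdot\nabla_p\phi.$$
This function vanishes for $t\le2h$. The support of $\phi$ lies in a fixed bounded set, so Poincaré's inequality gives $\|\phi(t)\|\le C\|\nabla_p\phi(t)\|$. By (12),
$$\|g\|^2_{L^2}\le C\int_{Q_0}q(y).$$

By Lemma 4.1, $\mathcal T(\chi\phi)-y$ solves (9) and (2) with right-hand side $\mathcal Tg$. The energy inequality and (10) give (11), because $\chi=1$ on $Q_1$. ■

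**THEOREM 4.1** *Let $d\ge8$, and let the data be as above. From any program for an upper semicomputable $\beta\in[0,1]$, one can compute $U$ and $M$ such that $V(U,M)=\beta$. The set of all values $V(U,M)$ is exactly the set of upper semicomputable real numbers.*

**Proof.** Take $\mathcal A$ and $c$ from Theorem 3.1, and number the colours $0,1,2,\dots$. Let
$$K:=\{\pm\tau4^{-Lj}\mid j\in\mathcal A\}.$$
We say that $\pm\tau4^{-Lj}$ has colour $j$, and accordingly regard $c$ as a function on $K^L$. The map
$$\Sigma(\kappa):=\frac12\sum_{k=1}^L4^{-k}\kappa_k$$
is injective on $K^L$. Indeed, the exponent $k+Lj$ determines $k$ and $j$, and finite expansions in base $4$ with digits $0,\pm1$ are unique. Let $\delta>0$ be the least distance between two distinct values of $\Sigma$. Set

$$U:=\Big\{\Big(\pm400,\ \kappa_0,\ \Sigma(\kappa),\ \frac{c(\kappa)}{|Q_2|}\Big)\ \Big|\ \kappa_0\in K,\ \kappa\in K^L\Big\}\subset\mathbb Q^4,$$

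and choose a positive integer

$$M\ge\frac{4(C_1+1)\max c}{\delta^2|Q_2|}.\tag{13}$$

*Lower bound.* Let $w$ be admissible. By (11), the triangle inequality and $\|\mathcal S\|\le1$,
$$\|w_2-\mathcal Sw_1\|^2_{L^2(Q_2)}\le4(C_1+1)E(w).$$
Both functions take values in $\Sigma(K^L)$. Hence they coincide outside a set of measure at most $4(C_1+1)E(w)/\delta^2$.

For fixed $(z,s,t)$, let $\alpha(p)$ be the colour of $w_1(z+2,s,p,t)$, extended arbitrarily outside $P$. Wherever $w_2=\mathcal Sw_1$, the injectivity of $\Sigma$ gives
$$|Q_2|\,w_3=c\big(\alpha(\gamma_1p),\dots,\alpha(\gamma_Lp)\big).$$
By Theorem 3.1, the mean of the right-hand side over $p\in X$ is at least $\beta$. Since $w_3\ge0$, we deduce from (13) that
$$\int_{Q_2}w_3\ge\beta-ME(w).$$
Thus $J(w)\ge\beta$.

*Upper bound.* Let $\alpha$ be any colouring and let $\varepsilon>0$. Put $g=4^{-L\alpha}$, and choose $g_\varepsilon\in C_0^\infty(P)$ with $0\le g_\varepsilon\le1$ and $\|g-g_\varepsilon\|_{L^2(P)}\le\varepsilon$. Choose also:

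* $\eta\in C_0^\infty(-3h,3h)$, with $0\le\eta\le1$ and $\eta=1$ on $[-2h,2h]$;
* a smooth $\zeta(t)$, equal to $0$ near $t=0$ and to $1$ for $t\ge h$, with $|\zeta'|\le2/h$;
* a periodic Lipschitz function $W$ with $W'=\pm1$ a.e.

For $\lambda\ge1$ set
$$\vartheta:=t-\frac{z+s}2,\qquad\mathcal E:=\eta(z-t)\eta(s-t)g_\varepsilon(p),\qquad\phi^\lambda:=\lambda^{-1}\zeta\,\mathcal E\,W(\lambda\vartheta).$$
We have $\Box W(\lambda\vartheta)=0$ and $(\partial_t+\partial_z+\partial_s)\mathcal E=0$. Hence
$$\Box\phi^\lambda=f+O_\varepsilon(\lambda^{-1}),\qquad f:=2\zeta'\mathcal E\,W'(\lambda\vartheta).$$
The force $f$ is supported in $Q_c$, and $|f|\le400$. Its free wave $\phi$ differs from $\phi^\lambda$ by $O_\varepsilon(\lambda^{-1})$ in the energy norm.

Take $w_1:=\tau gW'(\lambda\vartheta)$ on $Q_1$. On $Q_2$ take $w_2:=\mathcal Sw_1$ and the corresponding $w_3$. Then $\int_{Q_2}w_3=\Lambda(\alpha)$. Since $q(\vartheta)=0$ and $\zeta\mathcal E=g_\varepsilon$ on $Q_1$, we have, for large $\lambda$,

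$$\int_{Q_0}q(\phi)+\|\tau\phi_t-w_1\|^2_{L^2(Q_1)}\le C\varepsilon^2.\tag{14}$$

We may replace $f$ by a force with values $\pm400$ on $Q_c$, keeping (14) with a larger $C$. To see this, first approximate $f$ in $L^2$ by a step function $\sum_B1_B(x)f_B(t)$ with $|f_B|\le400$. Then approximate each $f_B$, weakly star on $(0,h)$, by functions with values $\pm400$. The orbit of $(0,1_B)$ under the free wave group is continuous in the energy space. Duhamel's formula thus shows that the free waves converge in the energy norm, boundedly and for each $t$.

The boxes $Q_c,Q_1,Q_2$ are disjoint, so these choices extend to an admissible control $w$. By (11) and (14), $E(w)\le C\varepsilon^2$. Therefore
$$J(w)\le\Lambda(\alpha)+CM\varepsilon^2.$$
As $\alpha$ and $\varepsilon$ are arbitrary, $V(U,M)\le\beta$.

Finally, adding $j/|Q_2|$ to the last coordinate of every point of $U$ adds $j$ to the value, for any integer $j$. So all upper semicomputable numbers occur. By Theorem 2.1, no others do. ■

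## 5. The discrete problems and convergence

We keep the equation of Section 4, so that $d\ge8$. Divide $Q$ into $2^{n(d+1)}$ equal boxes, and let $V^n$ be the minimum of $J$ over the admissible controls which are constant on each of them. By Lemma 2.1 and density, $(V^n)$ is a computable sequence decreasing to $V(U,M)$. The next theorem applies to this sequence. It applies equally to the output of any other algorithm, whether based on classical or relaxed controls.

**THEOREM 5.1**

*(a) No algorithm decides, given $(U,M)$ with $V(U,M)\in\{0,1\}$, which of the two values occurs.*

*(b) There is a finite set $U\subset\mathbb Q^4$ such that $V:=V(U,1)$ is not computable. For this one problem the following hold.*

1. *If $(v_n)$ and $(\varepsilon_n)$ are computable sequences and $\varepsilon_n\to0$, then there is no constant $C$ with $|v_n-V|\le C\varepsilon_n$ for all $n$.*
2. *Every computable sequence of lower bounds for $V$ has supremum strictly less than $V$.*
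3. *No algorithm produces, for each $j$, an admissible step control with $J(w)\le V+1/j$.*

**Proof.** (a) Given a Turing machine, list the number $1$ at each step until it halts, and $0$ afterwards. This is a program for a number in $\{0,1\}$, which is $0$ exactly when the machine halts. By Theorem 4.1, an algorithm as in (a) would solve the halting problem.

(b) Let $H\subset\{1,2,\dots\}$ be the halting set. The number $\beta=1-\sum_{j\in H}4^{-j}$ is upper semicomputable but not computable (Specker, 1949). Take $(U,M)$ from Theorem 4.1, and divide the last coordinates of $U$ by $M$. With weight $1$, the new problem has the uncomputable value $\beta/M$.

If 1 failed, we could take $C$ to be an integer, and compute $V$ by searching for $n$ with $\varepsilon_n$ small. If 2 failed, we could compute $V$ by enumerating the lower bounds and the $V^n$ until two of them are close. If 3 failed, Lemma 2.1 would compute $V$. ■

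We now check that two features of the problem cannot be removed. The arguments are standard; for the second, compare the rounding estimates of Kirches et al. (2021).

**THEOREM 5.2** *The optimal value is computable after either of the following changes.*

*(a) $U$ is replaced by its convex hull.*

*(b) $J$ is replaced by $\int_Qg(x,t,y,w)$, where on each box of a finite partition of $Q$ the function $g$ is a rational polynomial of degree at most two in $(y,w)$.*

**Proof.** (a) By convexity, each admissible $w$ gives the lower bound
$$\ell(w):=J(w)+\int_Q\min_{u\in U}J'(w)\cdot(u-w).$$
An optimal control exists, and there $\ell=J$. Both functionals are continuous in $L^2$, so step controls give upper and lower bounds arbitrarily close to the value. These bounds can be computed. Indeed, $J'(w)$ involves only the operators $\cos(t\sqrt A)$, treated in Lemma 2.1, and, for the integral over $Q_0$, the free wave group.

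(b) Refine the partition into cells of diameter at most $1/j$, each contained in or disjoint from $Q_c$. Cut every cell into $j$ equal boxes. Given an admissible $w$, choose an admissible $w'$, constant on these boxes, such that on each cell the fractions occupied by any $u\in U$ under $w$ and $w'$ differ by at most $1/j$. Poincaré's inequality gives
$$\Big|\int_B\eta\,(1_{\{w=u\}}-1_{\{w'=u\}})\Big|\le Cj^{-1}\|\eta\|_{H^1(Q)}$$
for every union $B$ of cells.

Taking for $\eta$ the solutions of the backward equation with right-hand sides in $L^2(Q)$, we see that the two states differ by at most $C/j$ in $L^2(Q)$. Taking $\eta=y$ and $\eta=1$, we then see that the costs differ by at most $C/j$, with $C$ independent of $w$ and $j$. The minimum over the finitely many $w'$ can be computed as in Lemma 2.1, and it is within $C/j$ of the value. ■

## 6. Final comments

Theorem 5.1 is consistent with the convergence theorems of Chryssoverghi et al. (1998), whose functionals contain no derivatives. For the functional (3), the values $V^n$ still converge. What is lost is every computable rate, including logarithmic rates with unspecified constants. Relaxations with the correct value may also exist, but their values cannot in general be obtained as limits of computable lower bounds, such as those of a semidefinite hierarchy.

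The construction uses eight dimensions: three for the arithmetic, three for the rotations of Lemma 3.1, and two for the path of the pulse. It also uses jumps of the coefficients to split the pulse. We have proved nothing for $d\le7$, for smooth coefficients, or for the Laplacian.
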